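\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tokenize}{\operatorname{tokenize}}
\newcommand{\Walk}{\operatorname{Walk}}
\newcommand{\mv}{\operatorname{mv}}
\newcommand{\Next}{\operatorname{Next}}
\newcommand{\ZCoT}{\mathsf{ZCoT}}
\newcommand{\tO}{\widetilde O}
\newcommand{\A}{\mathtt A}
\newcommand{\B}{\mathtt B}

\title{Use not vain repetitions:\\On the compressibility of chains of thought}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu, Xu, Bao and Tong showed that one finite-size Transformer can be prompted to run any program. Its chain of thought (CoT) is a step-by-step log, and such logs are often highly repetitive. We ask whether a CoT that compresses well could have been short in the first place. The answer depends on what the log records. Suppose that the prompt tests every tape cell it visits, as prompts compiled from Turing machines do. We construct a single Transformer that takes the same prompt and the same length-$n$ input and reaches the same answer in $(n+z)\operatorname{polylog}(n+t)$ steps, where $t$ is the length of the original CoT and $z$ is its number of Lempel--Ziv phrases. The saving can be exponential. If the prompt may move a head without looking, polynomially compressible CoTs decide exactly $\mathsf P^{\Sigma_2^p}$, so they can all be replaced by polynomially long ones if and only if $\mathsf P=\mathsf{NP}$. Over all uniform Transformers they decide exactly the counting hierarchy, and one prompted Transformer matches all the others if and only if this hierarchy collapses.
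\end{abstract}

\section{Introduction}

Transformers become Turing-complete when they may write a chain of thought (CoT) before answering \citep{perez,ms24}. \citet{qiu} showed that the weights can be chosen once and for all. Their Transformer $\varGamma$ reads a program from its prompt and logs the execution of that program, instruction by instruction. In these works, the number of CoT steps is proportional to the number of steps of the simulated machine.

Much of such a log says nothing new. Every loop and every sweep over an unchanged stretch of tape reproduces text that is already in the context, and a standard compressor may shrink the finished CoT by an exponential factor. Compressing afterwards saves no generation, however. The useful question is whether the repetitions had to be generated at all:
\begin{center}
\emph{If a CoT compresses well, could it have been short in the first place?}
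\end{center}

We answer this question for Lempel--Ziv compression. The answer turns on a feature of the programming language of \citet{qiu}: moving a head and testing a cell are separate instructions. Call a prompt \emph{attentive} if it tests each cell that it moves onto. Every prompt can be made attentive at a constant-factor cost in CoT length, so length does not see this distinction. Compressed length does.

\paragraph{Main contributions.} Let $n$ be the input length, $t$ the CoT length, and $z$ the number of Lempel--Ziv phrases of the CoT.
\begin{itemize}
\item\textbf{Shortening.} One finite-size Transformer $\varGamma^*$ follows every attentive prompt of $\varGamma$, unchanged, in $(n+z)\operatorname{polylog}(n+t)$ CoT steps. The guarantee holds input by input.
\item\textbf{Attentive prompts.} For these prompts, compressed CoT length is random-access time, up to polylogarithmic factors. In particular, $z=\poly(n)$ captures exactly $\mathsf P$.
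\item\textbf{General prompts.} With arbitrary programs as prompts of $\varGamma$, $z=\poly(n)$ captures exactly $\Delta_3^p=\mathsf P^{\Sigma_2^p}$. Attentiveness therefore cannot be dropped unless $\mathsf P=\mathsf{NP}$.
\item\textbf{One Transformer versus all.} Over all uniform Transformers, $z=\poly(n)$ captures exactly the counting hierarchy $\mathsf{CH}$. Each single one stays within a finite level, whatever its prompt.
\end{itemize}

\subsection{Related work}

The general CoT bounds known to us charge for every step of the simulated algorithm. \citet{ms24} use a constant number of tokens per Turing machine step, \citet{qiu} do so for two-tape machines with fixed weights, and \citet{li} use polylogarithmically many tokens per word RAM step, in models with growing width, continuous CoT or a recurrent layer. Our bound is instead near-linear in the compressed size of the run. Filler tokens are an extreme case of compressible CoT \citep{pfau}. With polynomially many of them, Transformers capture uniform $\mathsf{TC}^0$ \citep{ms25}, and our characterization of $\mathsf{CH}$ is a counterpart of this result at exponential scale.

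The closest algorithmic work is by \citet{fici}. They reconstruct an unknown string of length $t$ with $O(z\log t)$ prefix queries, but spend $O(t\log t)$ time. We need the \emph{time} to be near-linear in $z$ as well. \citet{kosoy} predicts repetitive strings one symbol at a time, and \citet{kini} analyze program traces that have already been recorded and compressed. Speeding up a simulation by hierarchical memoization goes back to \citet{gosper}. Our parse is a left-to-right version of the locally consistent parsing of \citet{msu}, which rests on \citet{cole}. Cancelling compressed words by equality tests, and encoding subset sums in grammars, are established techniques \citep{berman,lohrey}.

\subsection{Technical overview}

We treat the run of a program as an unknown string and learn it by asking whether compressed candidates are prefixes of it. The learner parses the run into a hierarchy of blocks and remembers which block followed which context. Each level has only $O(z)$ such pairs, so all other occurrences can be skipped whole. Our three upper bounds use this same learner and differ only in the cost of a prefix query.

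For an attentive prompt, a piece of the log determines every cell that it visits. Two pieces can then be checked against each other by equality tests on compressed strings.
\begin{theorem*}[informal version of Theorem~\ref{thm:main}]
For attentive prompts, a CoT with $z$ phrases can be replaced by a CoT of about $n+z$ steps.
\end{theorem*}
A general prompt can write to exponentially many cells without logging what lies between them. A small grammar can mark all subset sums of one list and then inspect all subset sums of another.
\begin{theorem*}[informal version of Theorem~\ref{thm:delta}]
The polynomially compressible CoTs of $\varGamma$ decide exactly $\Delta_3^p$.
\end{theorem*}
Finally, a deeper Transformer can take nested majorities of the inspected cells without printing any of them.
\begin{theorem*}[informal version of Theorem~\ref{thm:ch}]
The polynomially compressible CoTs of all uniform Transformers decide exactly $\mathsf{CH}$.
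\end{theorem*}

\section{Preliminaries}

We consider decision problems. In asymptotic bounds, $\log x$ means $\log_2(x+2)$ and $\tO(f)$ means $f\log^{O(1)}f$. Constant factors may depend on the prompt, but never on the input.

\subsection{Theory of computation}

\textbf{$2$-PTMs.} A \emph{two-tape Post--Turing machine} ($2$-PTM; \citealp{qiu}) is a finite list of instructions acting on two bi-infinite binary tapes $\tau\in\{\A,\B\}$. An instruction halts, moves a head ($\tau\mathtt L,\tau\mathtt R$), writes a bit ($\tau\mathtt0,\tau\mathtt1$), or \emph{tests} a scanned cell and branches on it. Each input bit $b$ is stored as $\mathtt1b$ on tape $\A$, starting at cell $0$, and all other cells hold $\mathtt0$. The answer is left in the same format, so it is the final content of cell $1$ of $\A$.

A \emph{step} is an instruction index, together with the bit read if the instruction is a test. The \emph{trace} of a run is its sequence of steps. A $2$-PTM is \emph{attentive} if, after a head moves, that head neither moves again nor writes until its cell has been tested. The $2$-PTMs that \citet[Lemma~4.2]{qiu} compile from Turing machines (TMs) are attentive.

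\textbf{Random-access machines.} A \emph{RAM} is a multitape TM with an additional memory of bits. An access reads or writes the bit whose binary address is on a designated tape, and costs the length of that address. This model and the word RAM simulate each other with overhead polynomial in the word size and the logarithm of the time. We use the following routine normal form.

\begin{lemma}[phases]\label{lem:phase}
For every RAM $M$ there is a procedure with a parameter $h$ that uses a working tape of $\poly(h)$ cells and a memory of $2^h$ bits, initially holding an $O(n)$-bit encoding of the input followed by zeros. It runs for at most $2^h$ rounds, each consisting of one access and $\poly(h)$ other steps. It then returns the answer of $M$ or gives up. If $M$ halts in time $T$, it does not give up once $2^h$ exceeds some $\tO(n+T)$.
\end{lemma}
\begin{proof}
Store the tapes and the memory of $M$ in binary tries whose nodes are allocated consecutively, and keep the head positions on the working tape. One unit of time costs $\poly(h)$ rounds and $\poly(h)$ new bits. Give up when the memory or the rounds run out.
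\end{proof}
We try increasing values of $h$, starting from the first for which the input fits, and call these attempts \emph{phases}. The last phase has $2^h=\tO(n+T)$.

\textbf{Complexity classes.} Deciding $\forall y\,\exists y'\,C(y,y')=1$ for a Boolean circuit $C$ is $\Pi_2^p$-complete \citep{stockmeyer}. The \emph{counting hierarchy} is $\mathsf{CH}=\bigcup_k\mathsf C_k\mathsf P$, where $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{k+1}\mathsf P=\mathsf{PP}^{\mathsf C_k\mathsf P}$. A language $L$ is in $\mathsf C_k\mathsf P$ exactly when
\begin{equation}\label{eq:ch}
x\in L\iff\mathsf My_k\cdots\mathsf My_1\;R(x,y_1,\dots,y_k)
\end{equation}
for a polynomial-time predicate $R$, where $\mathsf My$ means ``for more than half of all $y\in\{0,1\}^{\poly(|x|)}$'' \citep{wagner,toran}.

\subsection{Compression}

The Lempel--Ziv size $z(w)$ of a string $w$ is the least number of \emph{phrases} into which $w$ can be cut so that each phrase is a single letter or occurs in the text preceding it \citep{ziv}. Note that $|w|\le2^{z(w)}$.

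A \emph{straight-line program} (SLP) is an acyclic grammar in which each nonterminal $X$ has one rule, $X\to a$ or $X\to YZ$, and so derives one string $\val(X)$. Let $g(w)$ be the least number of rules needed to derive $w$. \citet{rytter} and \citet{charikar} proved that
\begin{equation}\label{eq:zg}
z(w)=O(g(w)),\qquad g(w)=O(z(w)\log|w|).
\end{equation}
Taking a prefix or a suffix increases $g$ by at most a constant factor, since new rules are needed only along one path of the derivation tree. The same holds for applying a fixed deterministic finite transducer, by using one nonterminal for each pair of a state and a nonterminal. From an SLP and an index $i$ in binary, one can compute in polynomial time the $i$-th letter and the letter counts of the length-$i$ prefix.

\begin{lemma}[\citealp{msu}]\label{lem:msu}
A deterministic data structure maintains a family of strings under creating a one-letter string, concatenating, splitting at a given position, and testing equality. Arguments are not destroyed. The $m$-th operation, on strings of length at most $\ell$, takes time $\log^{O(1)}(m+\ell)$.
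\end{lemma}

\subsection{Neural networks and prompting}\label{sec:nn}

\textbf{Transformers.} We use the decoder-only model of \citet[Section~2.2]{qiu}. A token embedding is added to a positional encoding. Each causal attention head averages its values over the positions of maximum score. The query, key, value, feed-forward and output maps are ReLU networks, and layers have residual connections. Arithmetic is exact and decoding is greedy. The CoT is the generated string, which ends at the first generated \texttt{\$}. It has \emph{answer} $b$ if it ends in $\texttt{:}\,b\,\texttt{\$}$.

An unrestricted positional encoding can hide any computation. We therefore call a Transformer \emph{uniform} if its next-token function is in DLOGTIME-uniform $\mathsf{TC}^0$. This holds whenever the weights are rational, there is no layer normalization, and the positional encoding is rational and computable in uniform $\mathsf{TC}^0$ \citep[Lemma~5 and Theorem~7]{chiang}. All Transformers that we construct are of this kind.

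\textbf{The Transformer $\varGamma$.} We use $\varGamma$ only through its specification \citep[Sections~3.1--3.3]{qiu}. A \emph{prompt of $\varGamma$} is the encoding $\pi$ of a $2$-PTM, and it is attentive if the $2$-PTM is. The context $\pi\cdot\tokenize(x)$ has length $O(n+1)$, can be decoded in linear time, and avoids the tokens \texttt{:}, $\mathtt0$ and $\mathtt1$. On this context, $\varGamma$ echoes each executed move or write, records whether each branch is taken and by what offset, and finally prints the answer.

Apart from its last three tokens, the CoT is thus a homomorphic image of the trace. Conversely, a finite transducer that tracks the instruction index recovers the trace from the CoT. Hence the CoT and the trace have the same length and the same $g$, up to constant factors.

\section{Shortening of repetitive CoTs}

\begin{theorem}[shortening]\label{thm:main}
There exist a constant $c$ and a uniform finite-size decoder-only Transformer $\varGamma^*$ with the following property. Let $\pi$ be an attentive prompt, let $x$ be an input of length $n$, and let the CoT of $\varGamma$ on $\pi\cdot\tokenize(x)$ have length $t$ and $z$ phrases. On the same context, $\varGamma^*$ generates a CoT with the same answer and of length
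\[
O\big((n+z)\log^c(n+t)\big).
\]
Every number that it computes is a ratio of two $O(\log(n+z))$-bit integers.
\end{theorem}

Three remarks clarify the statement.
\begin{itemize}
\item\textbf{Decompression?} Neither the long CoT nor its compressed form is given to $\varGamma^*$, and it does not know $t$ or $z$. It must find the repetitions of a text that is never written.
\item\textbf{A better prompt?} The prompt is left as it is. No faster algorithm for the task is supplied.
\item\textbf{Any compressor?} The prompt and the input describe the CoT in $n+O(1)$ bits. By the time hierarchy theorem, the statement is false with Kolmogorov complexity in place of $z$.
\end{itemize}

\textbf{Example.} Checking a palindrome by zigzagging over one tape takes $t=\Theta(n^2)$ steps. All but a constant number of sweeps repeat part of an earlier sweep, so $z=O(n)$ and $\varGamma^*$ needs $\tO(n)$ steps. Counting through all $n$-bit numbers has $t=\Theta(2^n)$ and $z=O(n)$, so $\varGamma^*$ needs $\poly(n)$ steps.

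The proof constructs a parse, a learner, a verifier and the Transformer, in this order. In Sections~\ref{sec:parse} and~\ref{sec:learn}, $w$ is any string of length $t$ with $z$ phrases over a fixed finite alphabet of positive integers.

\subsection{Construction of parse}\label{sec:parse}

We define sequences $w^{(0)}=w,w^{(1)},w^{(2)},\dots$ of positive integers, whose entries we call \emph{blocks}. Write $w^{(j)}=y_1y_2\cdots$ and put $y_a=0$ for $a\le0$. Define the \emph{label}
\[
\lambda_a:=\begin{cases}0&\text{if }y_a=y_{a-1},\\
1+2r+(\text{bit $r$ of }y_a)&\text{if $r$ is the lowest bit in which $y_a$ and $y_{a-1}$ differ.}\end{cases}
\]
Two adjacent labels can be equal only if both are $0$. We place a \emph{cut} after $y_a$ if and only if
\begin{equation}\label{eq:cut}
\lambda_{a-2}<\lambda_{a-1}>\lambda_a.
\end{equation}
This condition depends only on $y_{a-3},\dots,y_a$. The cuts divide $w^{(j)}$ into complete \emph{groups}, possibly followed by one incomplete group. Number the distinct complete groups $1,2,\dots$ in order of first appearance. The sequence $w^{(j+1)}$ lists the numbers of the complete groups. Every block $y$ of every level thus expands to a substring $\val(y)$ of $w$.

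There is no cut after $y_1$, and no two cuts are adjacent. Hence every complete group has at least two blocks, and $w^{(j)}$ is empty when $2^j>t$.

Moreover, every group consists of $O(\log t)$ runs of equal blocks. Indeed, a strict ascent of the labels is followed by another strict ascent or by a cut. So the labels in a group, except the last, are first non-increasing and then strictly increasing. Each nonzero value occurs at most once in each of these two parts, and all labels are $O(\log t)$.

A \emph{level-$j$ boundary} is a position $p=|\val(y_1)\cdots\val(y_a)|$ of $w$, where $a\ge0$. Its \emph{context} is $\kappa_j(p):=(y_{a-2},y_{a-1},y_a)$. At a level-$(j+1)$ boundary, $\kappa_{j+1}(p)$ determines $\kappa_j(p)$: replace each nonzero entry by its group, pad with zeros on the left, and keep the last three entries.

\begin{lemma}[consistency]\label{lem:cons}
Let $p,p'$ be level-$j$ boundaries with the same context, and let $y$ be the level-$j$ block following $p$. If $\val(y)$ follows $p'$ in $w$, then $y$ is also the level-$j$ block following $p'$.
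\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ is clear. For $j>0$, let $y$ be the number of the group $u_1\cdots u_m$. The level-$(j-1)$ contexts of $p$ and $p'$ agree. Applying the induction hypothesis $m$ times shows that $u_1,\dots,u_m$ follow $p'$ as well, the contexts agreeing after each one. Condition~\eqref{eq:cut} therefore has the same outcomes after $p'$ as after $p$, and the first cut comes after $u_m$.
\end{proof}

\begin{lemma}[few contexts]\label{lem:few}
On each level, there are at most $8z$ distinct pairs consisting of the context of a boundary and the block following that boundary.
\end{lemma}
\begin{proof}
Consider a phrase that lies between positions $s$ and $e$ and also occurs $d>0$ positions earlier. Call a level-$j$ boundary $p\in[s,e]$ \emph{matched} if $p-d$ is a level-$j$ boundary with the same context. Suppose that $p$ is matched and the next boundary is at most $e$. By Lemma~\ref{lem:cons}, the same block follows $p$ and $p-d$, so the next boundary is matched too. The unmatched boundaries in $[s,e]$ therefore come first. Let $c_j$ be their number. Clearly $c_0\le3$.

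From the second matched level-$j$ boundary onwards, the last four blocks before $p$ and before $p-d$ agree. There, $p$ is a level-$(j+1)$ boundary if and only if $p-d$ is, and the groups between such boundaries agree. So the fourth level-$(j+1)$ boundary in this range, if it exists, is matched. At most $c_j+1$ level-$j$ boundaries of $[s,e]$ precede this range, and no two adjacent ones belong to level $j+1$. Hence
\[
c_{j+1}\le\lceil(c_j+1)/2\rceil+3,
\]
which gives $c_j\le7$ for all $j$.

If a pair appears for the first time at $p\in[s,e)$, then $p$ is unmatched or is the last boundary in $[s,e]$. This leaves at most $8$ possibilities. A phrase with no earlier occurrence is a single letter and contributes at most one.
\end{proof}

\subsection{Construction of learner}\label{sec:learn}

Suppose that some letters are designated as \emph{final}, and that the last letter of $w$ is its only final letter.

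\begin{lemma}[learning in compressed time]\label{lem:learn}
There is a deterministic algorithm that builds an SLP rule by rule and finds a nonterminal deriving $w$. Its only access to $w$ is by queries ``is $\val(X)$ a prefix of $w$?''. It uses $O(z\log^6t)$ rules and queries and $z\log^{O(1)}t$ time on a RAM. Every string that it builds has length $O(t)$.
\end{lemma}
\begin{proof}
The algorithm keeps a nonterminal for the prefix $P$ of $w$ found so far. It also keeps dictionaries $D[j,\kappa]$ of level-$j$ blocks that it has seen after the context $\kappa$. When $P$ ends at a level-$j$ boundary with context $\kappa$, the procedure $\Next(j,\kappa)$ appends the expansion of the next level-$j$ block to $P$ and returns that block.
\begin{enumerate}
\item If $j=0$, find the next letter by trying all letters, append it and return it. If it is final, stop the whole algorithm.
\item \emph{Hit.} Otherwise, if $P\cdot\val(y)$ is a prefix of $w$ for some $y\in D[j,\kappa]$, append $\val(y)$ and return $y$.
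\item \emph{Miss.} Otherwise, derive the level-$(j-1)$ context from $\kappa$ and call $\Next(j-1,\cdot)$ repeatedly, updating that context, until~\eqref{eq:cut} places a cut. Whenever the last four level-$(j-1)$ blocks all equal some $u$, append $\val(u)^m$ for the largest possible $m$, found by doubling and binary search, and record $m$ more copies of $u$. Look up or assign the number of the completed group, which is stored as a list of runs. Build a nonterminal for it, insert it into $D[j,\kappa]$, and return it.
\end{enumerate}
For $H=1,2,\dots$, the algorithm resets everything and calls $\Next(H,(0,0,0))$.

\emph{Correctness.} A hit is correct by Lemma~\ref{lem:cons}. In step~3, four equal blocks show that $u$ has followed the context $(u,u,u)$. By the same lemma, each further copy of $\val(u)$ is parsed as $u$. The labels involved are $0$, so no cut is skipped. Hits and skipped runs only repeat groups that were completed earlier, so groups are numbered in order of first appearance, as in Section~\ref{sec:parse}. Once $2^H>t$, there is no level-$H$ block to return, and the algorithm stops in step~1 with $P=w$.

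\emph{Searching a dictionary.} By Lemma~\ref{lem:cons}, no expansion in $D[j,\kappa]$ is a prefix of another. Keep these blocks in a balanced search tree in lexicographic order. Since a group has $O(\log t)$ runs, it needs $O(\log^2t)$ new rules and adds $O(\log t)$ to the height of the derivation tree. Every block therefore has height $O(\log^2t)$.

To compare a block with the unread part of $w$, first query the whole block. If the query fails, there is a mismatching letter, because stored blocks contain no final letter. Descend the derivation tree to the first mismatch. At a rule $X\to YZ$, query the verified prefix extended by $\val(Y)$, and continue in $Z$ on success and in $Y$ on failure. At the leaf, find the true letter by trying all letters. A comparison thus takes $O(\log^2t)$ rules and queries, and a search takes $O(\log^3t)$.

By prefix-freeness, the true next block compares with each other stored block exactly as the unread part of $w$ does. So the search finds this block if it is present, and otherwise ends at the place where it must be inserted.

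\emph{Counting.} Fix $H=O(\log t)$. Each completed miss stores a new pair of a context and a block. By Lemma~\ref{lem:few}, each level has at most $8z+1$ misses. A miss makes at most four calls per run of its group, hence $O(\log t)$ calls, and uses $O(\log^2t)$ further rules and queries. There are thus $O(z\log^2t)$ calls, each costing $O(\log^3t)$. Summing over $H$ gives $O(z\log^6t)$. All bookkeeping is done in balanced trees with keys of polylogarithmic size.
\end{proof}

\subsection{Construction of verifier}

\begin{lemma}[simulation in compressed time]\label{lem:sim}
There is a RAM that, under the hypotheses of Theorem~\ref{thm:main}, computes the answer from $\pi\cdot\tokenize(x)$ in time $(n+z)\log^{O(1)}(n+t)$. The exponent does not depend on $\pi$.
\end{lemma}
\begin{proof}
\emph{From tapes to stacks.} Represent each tape by a left stack, a right stack and a buffer. The buffer either holds the scanned bit or names the stack on top of which that bit lies. Initially both buffers hold bits, and the four stacks hold the rest of the tapes, including infinitely many zeros. A move to the right pushes the buffered bit onto the left stack and makes the buffer name the right stack, and a move to the left is symmetric. A test first pops the named stack into the buffer, if a stack is named. A write changes the buffer.

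Because the program is attentive, moves and writes occur only when the buffer holds a bit. We obtain a deterministic four-stack machine whose state is the instruction index together with the two buffers. A \emph{transition} is a state together with the popped bit, if there is one. Halting transitions are final and lead to a dead state. Let $w$ be the transition sequence of the run. A finite transducer produces $w$ from the CoT, so $|w|=O(t)$, and $z(w)=O(z\log t)$ by~\eqref{eq:zg}. We run the learner on $w$ and answer its queries as follows.

\emph{Summaries.} The summary of a transition string $u$ is $\bot$ if $u$ cannot be executed from any configuration. Otherwise it consists of states $q,q'$ and a pair of bit strings $(\alpha,\beta)$ for each stack. It means that $u$ can be executed exactly when the state is $q$ and each stack begins with its $\alpha$, read from the top, and that $u$ then replaces $\alpha$ by $\beta$ and ends in $q'$.

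The summary of one transition is immediate. For a concatenation $u_1u_2$, both summaries must differ from $\bot$, we need $q_1'=q_2$, and on each stack
\[
(\alpha,\beta)=\begin{cases}(\alpha_1,\ \beta_2\rho)&\text{if }\beta_1=\alpha_2\rho,\\
(\alpha_1\rho,\ \beta_2)&\text{if }\alpha_2=\beta_1\rho.\end{cases}
\]
In all other cases the result is $\bot$. We store the strings, with their lengths, in the structure of Lemma~\ref{lem:msu}. Each new rule of the learner then costs $O(1)$ operations on strings of length $O(t)$.

\emph{Queries.} By determinism, $u$ is a prefix of $w$ exactly when it can be executed from the initial configuration. This requires that its summary is not $\bot$, that $q$ is the initial state, and that each $\alpha$ is a prefix of the initial stack. After $O(n)$ operations to build the input, any required prefix of an initial stack can be built and compared in $O(\log t)$ operations.

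Finally, the summary of $w$ gives the final stacks and buffers, and counting moves in the SLP of $w$ gives the final head position. A constant number of splits then extracts cell $1$ of $\A$.
\end{proof}

\subsection{Construction of Transformer}

It remains to run one fixed RAM on a Transformer. \citet{li} prove such simulations in other Transformer models. Appendix~\ref{app:tf} gives a direct proof for the model used here.

\begin{lemma}[Transformers simulate RAMs]\label{lem:tf}
For every RAM $M$ with one-bit answers, there is a uniform finite-size Transformer with the following property. Suppose that $M$ halts in time $T$ on a context $\pi\cdot\tokenize(x)$ of length $N$. Then the Transformer generates a CoT of length $\tO(N+T)$ with the same answer, and all its numbers are ratios of $O(\log(N+T))$-bit integers.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:tf} to the RAM of Lemma~\ref{lem:sim}. The length bound follows from $z\le t$, and the precision bound follows from $t\le2^z$.
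\end{proof}

\section{Complexity bounds}

We now regard compressed CoT length as a resource and determine its power. Section~\ref{sec:exec} provides two tools. The later subsections treat attentive prompts, general prompts and general Transformers.

\begin{definition}[compressed CoT class]
For a Transformer $\varGamma'$, let $\ZCoT_{\varGamma'}$ be the class of languages $L$ that have a prompt $\pi$ such that, for every $x$, the CoT of $\varGamma'$ on $\pi\cdot\tokenize(x)$ is finite, has $\poly(|x|)$ phrases, and answers whether $x\in L$. For $\varGamma'=\varGamma$, prompts range over encodings of $2$-PTMs. Let $\ZCoT^{\mathrm{att}}_\varGamma$ be the subclass obtained from attentive prompts.
\end{definition}

\subsection{Executing grammars with compressible traces}\label{sec:exec}

A \emph{command} is one of $\mathtt{AL},\mathtt{AR},\mathtt{A0},\mathtt{A1}$, or one of finitely many \emph{signals} $\diamond_0,\dots,\diamond_k$. A signal is a designated transition with no effect on the tapes.

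\begin{lemma}[executor]\label{lem:exec}
There is a TM with a work tape $\B$ and a write-only tape $\A$ that, given on $\B$ an SLP $G$ over commands, carries out the commands derived by $G$. Its transition sequence has an SLP of size $\poly(|G|)$. The same holds for a $2$-PTM that never tests $\A$ and tests $\B$ after every move on $\B$.
\end{lemma}
\begin{proof}
Keep a stack of frames on $\B$. Each frame holds a nonterminal $X$, a progress flag, and \emph{its own copy of $G$}. A call starts in a fixed state at the first cell of a fresh frame, with only blanks beyond that frame. If $X\to a$, it carries out $a$. If $X\to YZ$, it writes a frame for $Y$ to the right and calls it, then does the same for $Z$, using the flag to resume. It finally erases its own frame and ends at its starting cell in a fixed state.

A call never moves left of its frame. Its transition sequence $E(X)$ therefore depends only on $G$ and $X$. It has polynomial length if $X\to a$, and otherwise
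\begin{equation}\label{eq:exec}
E(X)=\alpha_X\,E(Y)\,\beta_X\,E(Z)\,\gamma_X,\qquad|\alpha_X\beta_X\gamma_X|=\poly(|G|).
\end{equation}
These equations give the SLP. To obtain a $2$-PTM, code the symbols on $\B$ by fixed-length bit strings and implement unconditional jumps by two opposite tests of $\B$. Each transition becomes a fixed sequence of steps.
\end{proof}

Let $\mv(d)$ be the command string that moves the head on $\A$ by the integer $d$. It has an SLP of size $O(\log|d|)$. For $v\in\mathbb Z^m$ and a command string $K$ with zero net displacement, define
\[
W_0:=K,\qquad W_i:=W_{i-1}\,\mv(v_i)\,W_{i-1}\,\mv(-v_i),\qquad\Walk(v;K):=W_m.
\]
This string carries out $K$ at offset $v\cdot y$ once for each $y\in\{0,1\}^m$ and returns to its starting cell. Its SLP exceeds that of $K$ by a size linear in the bit length of $v$. The second tool is a form of the standard reduction to subset sum.

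\begin{lemma}[subset sums]\label{lem:sum}
From a circuit $C(y,y')$ one can compute in polynomial time integer vectors $a,b$ and an integer $d$ such that, for every $y$,
\[
\exists y'\;C(y,y')=1\iff d+a\cdot y=b\cdot u\text{ for some $0/1$ vector }u.
\]
\end{lemma}
\begin{proof}
Use NAND gates. Bits satisfy $\gamma=\operatorname{NAND}(\alpha,\beta)$ exactly when $\alpha+\beta+2\gamma-s-2=0$ for some bit $s$. Write one such equation per gate, and one more saying that the output minus $1$ is $0$. Every left side lies in $[-3,2]$. If we multiply the $i$-th by $8^i$, the sum therefore vanishes only when all of them do. Let $u$ collect $y'$, the gate values and the bits $s$, and move their terms to the right.
\end{proof}

\subsection{Attentive prompts}

\begin{theorem}[compressed length is RAM time]\label{thm:ram}
Let $T(n)\ge n$. A language is decidable in time $\tO(T)$ on a RAM if and only if it has an attentive prompt whose CoTs have length $T^{O(1)}$ and $\tO(T)$ phrases. Moreover, $\ZCoT^{\mathrm{att}}_\varGamma=\mathsf P$.
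\end{theorem}
\begin{proof}
Lemma~\ref{lem:sim} gives the ``if'' direction. Since $t\le2^z$, it also gives $\ZCoT^{\mathrm{att}}_\varGamma\subseteq\mathsf P$. The reverse inclusion follows from the ``only if'' direction, which we now prove.

Run the phases of Lemma~\ref{lem:phase} with the memory on $\A$ and the working tape on $\B$. Keep a copy of the input on $\B$, to the left of the working tape. Setting up phase $h$ takes $2^h\poly(h)$ steps. We test after every move, so the program is attentive.

Between accesses, the head on $\A$ rests at cell $0$. To reach an address, go through its binary digits from high to low. For each $1$ in position $r$, run the executor on the SLP for $(\mathtt{AR}\,\diamond_0)^{2^r}$ with rules $X_j\to X_{j-1}X_{j-1}$. Here $\diamond_0$ is implemented as a test of $\A$ whose two outcomes continue identically. After the access, return in the same way with $\mathtt{AL}$, taking the digits from low to high.

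Every call of $X_j$ crosses an interval $[i2^j,(i+1)2^j]$. Its steps are determined by $r$, $j$, the direction and the content of this interval. There are $O(2^h)$ such intervals, and each of the at most $2^h$ writes changes $O(h)$ of them. Hence the phase contains only $2^h\poly(h)$ different calls. By~\eqref{eq:exec}, each needs $\poly(h)$ rules beyond those of its subcalls. The remaining work is $\poly(h)$ steps per round. The trace of the phase thus has length $4^h\poly(h)$ and an SLP of size $2^h\poly(h)$. Sum over the phases and apply~\eqref{eq:zg}.
\end{proof}

\subsection{General prompts}

\begin{theorem}[general prompts]\label{thm:delta}
$\ZCoT_\varGamma=\Delta_3^p$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} If the CoT has polynomially many phrases, so has the trace $w$, by Section~\ref{sec:nn}, \eqref{eq:zg} and $t\le2^z$. The learner then finds an SLP for $w$ in polynomial time. We claim that its queries lie in $\Pi_2^p$.

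Given an SLP for a string $u$ of steps, we can compute in polynomial time the $i$-th step and the head positions at that step. Regard the initial content of every cell as written at time $0$. By induction on its length, $u$ is a prefix of $w$ exactly when the following two conditions hold.
\begin{enumerate}
\item The first step executes the first instruction, every later step executes the instruction prescribed by its predecessor, and nothing follows a halting step.
\item For every test at a time $i$, and every write of the opposite bit to the same cell at a time $j<i$, there is a write to that cell strictly between $j$ and $i$.
\end{enumerate}
The second condition says that each test reports the last bit written to its cell. Times have polynomially many bits, so both conditions are in $\Pi_2^p$. Once $w$ is known, the answer is $1$ exactly when some write of $\mathtt1$ to cell $1$ of $\A$ is followed by no other write to that cell. This is one more $\Sigma_2^p$ query.

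\emph{Lower bound.} Let a polynomial-time machine decide $L$ with an oracle for sentences $\forall y\,\exists y'\,C(y,y')=1$. Our $2$-PTM moves the input to $\B$, erases $\A$, and simulates this machine on $\B$. For each query it computes $a,b,d$ by Lemma~\ref{lem:sum} and runs the executor on a polynomial-size SLP for
\[
\Walk(b;\mathtt{A1})\ \mv(d)\ \Walk(a;\diamond_0)\ \mv(-d)\ \Walk(b;\mathtt{A0}).
\]
This marks the cells $b\cdot u$, signals at each cell $d+a\cdot y$, and restores tape $\A$ and its head. The sentence is true exactly when every signal occurs at a marked cell.

We use two copies of the executor. The first implements $\diamond_0$ as a test of $\A$. On reading $\mathtt0$, it jumps to the corresponding instruction of the second copy, which ignores signals. The sentence is true exactly when execution ends in the first copy.

Let $E_1$ be the step sequence of the first copy when every test of $\A$ reads $\mathtt1$, and let $E_2$ be that of the second copy. Both have polynomial-size SLPs by Lemma~\ref{lem:exec}. The actual sequence is either $E_1$, or a prefix of $E_1$ followed by $O(1)$ steps and a suffix of $E_2$. The whole trace consists of polynomially many such sequences and polynomially many other steps. It therefore has a polynomial-size SLP, and the CoT has polynomially many phrases.
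\end{proof}

\subsection{General Transformers}

\begin{theorem}[all Transformers]\label{thm:ch}
\textnormal{(a)} For every uniform Transformer $\varGamma'$ there is a $k$ with $\ZCoT_{\varGamma'}\subseteq\mathsf C_k\mathsf P$. \textnormal{(b)} For every $k$ there is a uniform Transformer $\varGamma_k$ with $\mathsf C_k\mathsf P\subseteq\ZCoT_{\varGamma_k}$. Consequently, the union of $\ZCoT_{\varGamma'}$ over all uniform $\varGamma'$ is $\mathsf{CH}$.
\end{theorem}
\begin{proof}
(a) Every language in DLOGTIME-uniform $\mathsf{TC}^0$ is defined by a first-order sentence with majority quantifiers over positions, using the order and the BIT predicate \citep{bis}. For each token $\sigma$, take such a sentence for the contexts after which $\varGamma'$ prints $\sigma$. Let $r$ bound the quantifier depth of these sentences. It depends only on $\varGamma'$.

If a context is given by an SLP, positions have polynomially many bits and atomic formulas can be evaluated in polynomial time. Each quantifier costs at most one level of $\mathsf{CH}$, so the next token can be checked in $\mathsf C_r\mathsf P$. A string is a prefix of the CoT exactly when each of its tokens is the one printed after the preceding text, and no token follows a \texttt{\$}. This test is in $\mathsf C_{r+1}\mathsf P$. Running the learner on the CoT, with \texttt{\$} as the final letter, decides the language in $\mathsf P^{\mathsf C_{r+1}\mathsf P}\subseteq\mathsf C_{r+2}\mathsf P$.

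(b) Let $L$ be as in~\eqref{eq:ch}. Apply Lemma~\ref{lem:sum} to a circuit for $R(x,\cdot)$, with $y'$ empty, and split $a=(a_1,\dots,a_k)$ according to $y_1,\dots,y_k$. Define
\[
K_0:=\diamond_0,\qquad K_\ell:=\Walk(a_\ell;K_{\ell-1})\,\diamond_\ell,\qquad K:=\Walk(b;\mathtt{A1})\,\mv(d)\,K_k.
\]
Assign a \emph{value} to each signal in the execution of $K$ on a blank tape. The value of a $\diamond_0$ is the scanned bit of $\A$. For $\ell\ge1$, the value of a $\diamond_\ell$ is $1$ exactly when more than half of the signals $\diamond_{\ell-1}$ since the previous $\diamond_\ell$, or since the start, have value $1$. By Lemma~\ref{lem:sum}, the values of the $\diamond_0$'s are those of $R$. By induction on $\ell$, the value of the unique $\diamond_k$ tells whether $x\in L$.

Let $M_k$ be the TM that runs the $2$-PTM in its prompt on $x$ and passes the resulting output string, as an SLP, to the executor on two fresh tapes. The prompt for $L$ is a polynomial-time $2$-PTM that outputs an SLP for $K$. Appendix~\ref{app:maj} constructs a Transformer $\varGamma_k$ that prints one token per transition of $M_k$ and computes the values of the signals in its hidden states. It prints only the value of $\diamond_k$, as its answer. Its CoT consists of polynomially many tokens, a prefix of the executor's transition sequence, and three more tokens. By Lemma~\ref{lem:exec}, this CoT has polynomially many phrases.
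\end{proof}

\begin{corollary}[limits of shortening and of prompting]\label{cor:limits}
\leavevmode
\begin{enumerate}
\item Every language in $\ZCoT_\varGamma$ is decided by a uniform Transformer in polynomially many CoT steps if and only if $\mathsf P=\mathsf{NP}$.
\item The same holds for $\ZCoT_{\varGamma'}$ for all uniform $\varGamma'$ if and only if $\mathsf P=\mathsf{PP}$.
\item Some uniform Transformer $U$ satisfies $\ZCoT_{\varGamma'}\subseteq\ZCoT_U$ for all uniform $\varGamma'$ if and only if $\mathsf{CH}$ collapses to a finite level.
\end{enumerate}
\end{corollary}
\begin{proof}
Uniform Transformers with polynomially many CoT steps decide exactly $\mathsf P$: each step takes polynomial time, and Lemma~\ref{lem:tf} gives the converse. The first two claims follow from Theorems~\ref{thm:delta} and~\ref{thm:ch}, since $\Delta_3^p=\mathsf P$ is equivalent to $\mathsf{NP}=\mathsf P$, and $\mathsf{CH}=\mathsf P$ is equivalent to $\mathsf{PP}=\mathsf P$. If $U$ exists, then $\mathsf{CH}=\ZCoT_U$ lies in a finite level. Conversely, if $\mathsf{CH}=\mathsf C_k\mathsf P$, take $U=\varGamma_k$.
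\end{proof}

\section{Conclusion}

We have determined when the repetitions in a prompted CoT can be avoided. If the CoT reports every tape cell that the computation visits, one fixed Transformer reaches the same answer in a number of steps near the size of the input plus the compressed size of the CoT. Otherwise, repetitive text can carry computation that the text does not show. Polynomially compressible CoTs then reach $\Delta_3^p$ for the Transformer of \citet{qiu}, and $\mathsf{CH}$ over all uniform Transformers. Under this measure, no choice of prompts lets one uniform Transformer match all the others unless $\mathsf{CH}$ collapses.

\appendix

\section{Proof of Lemma~\ref{lem:tf} and construction of $\varGamma_k$}\label{app:tf}

The construction uses familiar devices, namely quadratic attention scores \citep{barcelo} and retrieval of the last write to a cell \citep{perez}.

\subsection{Embedding layer and basic operations}

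Tokens are embedded one-hot. Positions $i=0,1,\dots$ are encoded, in separate coordinates, as
\[
\operatorname{pos}(i):=\Big(i,\ i^2,\ \frac1{i+1},\ \lfloor\log_2(i+1)\rfloor\Big).
\]
A \emph{register} is a coordinate of the hidden state. Attention scores are plain inner products. Each operation below takes a constant number of layers and writes its result to fresh registers through the residual connection. The querying position is $i$ and the attended position is $j\le i$.

\textbf{Local maps.} The score $j$ selects $j=i$, so any ReLU network can be applied to the current registers. This covers absolute values, minima, comparisons of integers, and all functions of finite-valued registers.

\textbf{Lookup.} For an integer $0\le a_i\le i$, the score $2a_ij-j^2$ selects $j=a_i$. We can thus fetch any register from position $a_i$. In particular, we can square any integer of absolute value at most $i$.

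\textbf{Prefix sums.} Let integers $v_j$ have sums $s_i=\sum_{j\le i}v_j$ with $|s_i|\le i$. A constant score yields the average $s_i/(i+1)$. The score $(2\max\{s_i,0\}j-j^2)/(i+1)$, with value $j$, then yields $\max\{s_i,0\}$. Doing the same for $-s_i$ and subtracting gives $s_i$.

\textbf{Last match.} Let $q_i$ and $k_j$ be integers with $|k_j|\le j$, and let $f_j$ be a bit. Consider the score
\[
2q_ik_j-k_j^2+f_j-\frac1{2(j+1)}.
\]
It exceeds $q_i^2$ exactly when $f_j=1$ and $k_j=q_i$, and among such $j$ it increases with $j$. It therefore selects the last flagged position with key $q_i$, if there is one. Fetching $f_j$ and $k_j$ reveals whether there is. In either case the maximizer is unique, because the scores have distinct fractional parts.

\textbf{Gating.} For a bit $f_i$ and a register $v\ge0$, the score $(2f_i-1)j$ with value $\min\{v_j,j\}$ yields $f_i\min\{v_i,i\}$.

\subsection{Simulating tapes}\label{app:tapes}

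Fix a TM whose read-only input tape holds the initial context, of length $N\ge1$. Add one new token for each transition. This token specifies the state, the symbols that the machine reads, the new state, the writes and the moves. Tokens of the initial context stand for the initial state and have no effect.

Each head position is a prefix sum of moves. The scanned symbol of a work tape is found by last match, where the flag marks a write and the key is the head position at that write. If there is no match, the symbol is blank. The scanned input symbol is found by lookup, and finding a transition token signals the end of the input. The next transition is a function of finitely many finite-valued registers, so the output layer can print it.

After a halting transition, the Transformer prints \texttt{:}. At that token it looks up the answer at position $i-1$ and prints it, and then it prints \texttt{\$}. No confusion arises, because the initial context avoids \texttt{:}, $\mathtt0$ and $\mathtt1$.

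\subsection{Simulating memory}

Give the machine an integer \emph{address register}, initially $0$. A transition may add or subtract $2^r$, where $r$ is the head position on the address tape. It may instead read or write the memory bit named by the register. To access an $h$-bit address, the machine sweeps the address tape and adds $2^r$ at each digit $1$. It then accesses the bit and subtracts the same powers. This takes $O(h)$ steps.

The machine copies its input to a work tape and runs the phases of Lemma~\ref{lem:phase}. It begins phase $h$ by counting to $2^h$ and then initializing the memory. Whenever the address register is used in this phase, we therefore have $i\ge2^h$ and $0\le r<h$, and the register lies in $[0,2^h)$.

The last position $j$ with $\lfloor\log_2(j+1)\rfloor=r$ is $j=2^{r+1}-2\le i$. Last match thus provides $2^r=(j+2)/2$. Gating keeps this number only at transitions that add or subtract it, and a prefix sum gives the address register. The memory is now read exactly like a work tape, with the address register in place of the head position.

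Phase $h$ takes $2^h\poly(h)$ tokens, so the total is $\tO(N+T)$. Every head either selects one position or averages integers over the whole context. Hence all numbers are ratios of integers polynomial in the context length. The weights are rational and no layer normalization is used, so the Transformer is uniform. This proves Lemma~\ref{lem:tf}.\qed

\subsection{Computing majorities}\label{app:maj}

Apply Appendix~\ref{app:tapes} to the machine $M_k$ from Theorem~\ref{thm:ch}. The machine never reads the executor's tape $\A$, so its tokens do not mention the scanned bit of that tape. While the executor runs, all heads other than its own are parked, so the tokens correspond one-to-one to the executor's transitions. The Transformer can nevertheless compute the scanned bit of $\A$ by last match. This gives the value of each $\diamond_0$.

Suppose that the values of the signals $\diamond_{\ell-1}$ have been computed. Let $s_i$ be the prefix sum to which each $\diamond_{\ell-1}$ contributes $+1$ if its value is $1$ and $-1$ otherwise. Flag position $0$ and all signals $\diamond_\ell$. By last match with a constant key, let $e_i$ be the value of $s$ at the last flagged position up to $i$. A signal $\diamond_\ell$ at position $i$ has value $1$ exactly when $s_i-e_{i-1}\ge1$, which takes one lookup and one comparison. After $O(k)$ layers the value of $\diamond_k$ is available. The Transformer treats $\diamond_k$ as a halting transition with this value as its answer. It is uniform for the same reasons as before.

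\section{Concluding remarks}

\textbf{Discussion on the overhead.} We have not optimized the exponent $c$ in Theorem~\ref{thm:main}, and the construction is not meant to be practical. On incompressible CoTs the overhead can be avoided. It suffices to alternate the steps of the machine in Appendix~\ref{app:tf} with those of a direct interpreter, which finishes in $O(n+t)$ steps. We do not know whether $O(n+z\log t)$ tokens, the size of the input plus that of the compressed file, are enough.

\textbf{Discussion on the model.} As in \citet{qiu}, attention is hardmax and the context is unbounded. Our Transformers have a larger finite vocabulary than $\varGamma$, and their positional encoding grows polynomially. Theorem~\ref{thm:ch}(a) uses only uniformity. It therefore also covers softmax Transformers with polynomially many bits of precision and $\mathsf{TC}^0$-computable positional encodings \citep[Theorem~13]{chiang}.

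\end{document}
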